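# Robust maximization of asymptotic growth under degenerate and discontinuous covariance uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the min–max theorem of Bayraktar and Huang [*Ann. Appl. Probab.* **23** (2013) 1817–1840] to arbitrary domains and to path-dependent covariances. The covariance is constrained to convex sets $K(x)$, assumed only to be locally bounded with closed graph. Over stable models with arbitrary initial law, the robust growth problem always has a value, and one strategy, depending only on the number of assets, attains it. When the sets $K(x)$ are nonempty, this value is the generalized principal eigenvalue if all admissible matrices are positive definite. Without ellipticity, the same holds for all but countably many members of any family of constraints in which each member is a neighborhood of the earlier ones. An example shows that the eigenvalue formula can fail in the exceptional cases.

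## 1. Introduction

An investor with a long horizon knows the region $E\subseteq\mathbb R^d$ in which a price process $X$ lives. She has partial information on its covariance, and knows nothing about its drift except that the market is stable. We ask which exponential growth rate she can guarantee, and how.

Kardaras and Robertson [18] solved this problem for a known nondegenerate covariance $c(X_t)$: the rate is a generalized principal eigenvalue $\lambda^{*,c}(E)$. Bayraktar and Huang [3] let $c$ be an unknown $C^{1,\alpha}_{\rm loc}$ function with $\theta I\le c\le\Theta I$. They assumed that $0<\theta<\Theta$ are locally Hölder and that $E$ is an increasing union of smooth convex sets, hence convex. They showed that the rate is the principal eigenvalue $\lambda^*$ of a Pucci-type operator, and that $\lambda^*=\inf_c\lambda^{*,c}(E)$. Their hypotheses exclude bounds on correlations, bounds that jump when two assets exchange ranks, bounds on total variance alone, and path-dependent volatility.

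Later work has mostly added information. The covariance and an invariant density are prescribed in [19], long-only constraints are imposed in [16], and stochastic factors are introduced in [15, 5]. On the analytic side, see [21, 2, 7] for principal eigenvalues of uniformly elliptic convex operators. For degenerate operators, it is known that these eigenvalues can be unstable under approximation of the domain from inside [4, 6].

We assume only that the covariance at time $t$ lies in a convex set $K(X_t)$, where $K$ is locally bounded with closed graph. The domain $E$ is arbitrary. Our results, contained in Theorems 3.1 and 3.2, are as follows.

1. Over stable models with arbitrary initial law, the problem has a value $v$. It is attained by a strategy $\hat\pi$ that depends on neither $K$ nor $E$. In the setting of [3], the investor thus earns $\lambda^*$ in every stable model without knowing $\theta$, $\Theta$ or an eigenfunction.
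2. If the sets $K(x)$ are nonempty and consist of positive definite matrices, then $v=\lambda^*$, with no continuity assumption. If moreover $K$ is locally Hölder and its values have nonempty interior, then $\lambda^*=\inf_c\lambda^{*,c}(E)$ and the initial point may be prescribed.
3. For nonempty but possibly degenerate sets, all the conclusions in item 2 hold for all but countably many members of any family in which each constraint is a neighborhood of the earlier ones. For every such constraint, $\lambda^*$ is the supremum of the values of its neighborhoods.

Stability here means tightness, on average, of unit-length path segments. When $v=\lambda^*$, we also treat the eigenfunction-dependent class $\Pi^*$ of [3], with a strategy that does depend on $K$. Example 3.1 shows that $v>\lambda^*$ is possible.

Several of our tools are borrowed. The duality on compact sets is that of Donsker and Varadhan [13], extended to Bellman operators in [2]. Obtaining a drift from the Riesz theorem is familiar from large deviations [11]. The strategy $\hat\pi$ is a mixture in the spirit of Cover [9] and Algoet [1]; see [10] for a continuous-time result on ergodic Markov models. We glue local supersolutions by Richberg's method [22, 12]. Item 3 is analogous to converse Lyapunov theorems [8]. Its proof rests on an inf-convolution with a logarithmic kernel of variable radius, which replaces the missing Harnack inequality.

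Section 2 formulates the problem. Section 3 compares three eigenvalues, constructs $\hat\pi$ and proves the main theorem. Two analytic proofs are given in the appendices.

### 1.1. Notation

- $\mathbb S^d$ is the space of symmetric $d\times d$ matrices, and $\mathbb S^d_+$ is the positive semidefinite cone. A prime denotes transposition, and $|p|_a^2:=p'ap$.
- For $a\in\mathbb S^d_+$, set $L^af:=\frac12\operatorname{Tr}(aD^2f)$ and
$$H\phi(x,a):=L^a\phi(x)+\tfrac12|\nabla\phi(x)|_a^2=e^{-\phi(x)}L^ae^{\phi}(x).$$
This expression is linear in $a$ and convex in $\phi$.
- A domain is a nonempty open connected set. $B_r(x)$ is an open ball, and $\inf\varnothing=\infty$.

## 2. The set-up

Fix a domain $E\subseteq\mathbb R^d$. Choose smooth bounded domains $E_n$ with $\bar E_n\subset E_{n+1}$ and $\bigcup_nE_n=E$; this is always possible.

**Definition 2.1.** A *constraint* is a set $\mathcal K\subset E\times\mathbb S^d_+$ such that:

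(i) each section $K(x):=\{a:(x,a)\in\mathcal K\}$ is convex;

(ii) $\mathcal K_S:=\mathcal K\cap(S\times\mathbb S^d_+)$ is compact whenever $S\subset E$ is compact.

It is *full* if no section is empty. It is *elliptic* if it is full and all its matrices are positive definite. For two constraints, we write $\mathcal K\prec\widetilde{\mathcal K}$ if $\widetilde{\mathcal K}$ is a neighborhood of $\mathcal K$ in $E\times\mathbb S^d_+$.

A constraint $\mathcal K$ is fixed throughout. Let $\mathcal C$ be the possibly empty set of $C^\infty$ functions $c$ on $E$ such that each $c(x)$ is positive definite and belongs to $K(x)$.

### 2.1. The admissible models

Let $X$ be the coordinate process on $C([0,\infty);\mathbb R^d)$, with its right-continuous natural filtration. Let $\Pi$ consist of the laws $\mathbb P$ under which $X$ is a semimartingale that stays in $E$ and
$$d\langle X\rangle_t=a_t\,dt,\qquad a_t\in K(X_t)\quad dt\otimes\mathbb P\text{-a.e.}$$
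The initial law is unrestricted. We call $\mathbb P\in\Pi$ *stable*, and write $\mathbb P\in\Pi^s$, if
$$\inf_{C\subset E\text{ compact}}\ \limsup_{n\to\infty}\frac1n\sum_{j=0}^{n-1}\mathbb P\big[X_t\notin C\text{ for some }t\in[j,j+1]\big]=0.\tag{2.1}$$

Let $\Pi^0$ consist of those $\mathbb P\in\Pi$ that are invariant under the unit time shift and under which $dX_t=a_t\beta_t\,dt+dY_t$, where $Y$ is a local martingale, $\beta$ is predictable, and
$$h(\mathbb P):=\sup_{N\in\mathbb N}\frac1{2N}\,\mathbb E\int_0^N|\beta_t|_{a_t}^2\,dt<\infty.$$
Clearly $\Pi^0\subset\Pi^s$, and $(X_t)_{t\ge0}$ is tight in $E$ under each $\mathbb P\in\Pi^0$. Set
$$v:=\inf_{\mathbb P\in\Pi^0}h(\mathbb P).$$

### 2.2. Asymptotic growth rate

Let $\mathcal V$ be the set of predictable $\pi$ such that, under every $\mathbb P\in\Pi$, the wealth $V^\pi:=1+\int\pi'dX$ is well defined and strictly positive. The growth rate of [18, 3] can be written as
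$$g(\pi;\mathbb P):=\sup\Big\{\gamma\in\mathbb R:\lim_{t\to\infty}\mathbb P[\log V^\pi_t\ge\gamma t]=1\Big\}.$$

We often specify a strategy by its holdings per unit of wealth, $\vartheta$, so that its wealth is the stochastic exponential $\mathcal E(\int\vartheta'dX)$. Our $\vartheta$ will be adapted and left-continuous with right limits. The wealth then has a version common to all models [17]. By Itô's formula, for $\phi\in C^2(E)$ the choice $\vartheta=\nabla\phi(X)1_{(s,\infty)}$ has log-wealth
$$\phi(X_t)-\phi(X_s)-\int_s^tH\phi(X_r,a_r)\,dr,\qquad t\ge s.\tag{2.2}$$

**Lemma 2.1.** *If $\mathbb P\in\Pi^0$, then $g(\pi;\mathbb P)\le h(\mathbb P)$ for all $\pi\in\mathcal V$.*

*Proof.* Let $G:=\mathcal E(\int\beta'dX)$. Then $\log G_N$ is integrable, with mean at most $Nh(\mathbb P)$. By Itô's formula, $(1+V^\pi)/G$ is a positive local martingale starting from $2$. Jensen's inequality gives
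$$\mathbb E\log(1+V_N^\pi)\le\log2+Nh(\mathbb P).$$
For $\gamma>0$, the left side is at least $\gamma N\,\mathbb P[\log V^\pi_N\ge\gamma N]$. Let $N\to\infty$. ∎

### 2.3. The problem

We want to determine $\sup_{\pi\in\mathcal V}\inf_{\mathbb P}g(\pi;\mathbb P)$, show that the supremum and infimum can be exchanged, and find an optimal strategy. Here $\mathbb P$ ranges over $\Pi^s$, or over the analogue of the class $\Pi^*$ of [3].

## 3. The min–max result

For $S\subseteq E$, define
$$\lambda^*(S):=\sup\{\lambda\in\mathbb R:\ H\phi\le-\lambda\text{ on }\mathcal K_S\text{ for some }\phi\in C^2(E)\}\in[0,\infty].$$
If $S$ is compact, it suffices that $\phi$ be $C^2$ near $S$. With $\eta=e^\phi$, the inequality reads $\max_{a\in K(x)}L^a\eta+\lambda\eta\le0$. Thus $\lambda^*(E)$ extends the eigenvalue of [3].

For $c\in\mathcal C$ and a domain $D\subseteq E$, let $\lambda^{*,c}(D)$ be the supremum of those $\lambda$ for which $L^c\eta+\lambda\eta=0$ has a positive solution in $D$. The number $\lambda^{*,c}(E_n)$ is the principal Dirichlet eigenvalue, and it decreases to $\lambda^{*,c}(E)$ [20, Theorems 4.3.2 and 4.4.1]. Set
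$$\lambda^*:=\lambda^*(E),\qquad\bar\lambda:=\inf_{C\subset E\text{ compact}}\lambda^*(C),\qquad\lambda^{\rm lin}:=\inf_{c\in\mathcal C}\lambda^{*,c}(E).$$
We write $\lambda^*[\mathcal K]$, $v[\mathcal K]$ and so on when the constraint varies.

**Lemma 3.1.** *Let $D$ be a bounded domain. Let $w\in C^2(D)\cap C(\bar D)$ be positive in $D$ and zero on $\partial D$, and let $u$ be positive and $C^2$ near $\bar D$. Suppose that at each point of $D$, some $a\in\mathbb S^d_+$ satisfies $L^aw+\lambda_1w\ge0\ge L^au+\lambda_2u$. Then $\lambda_2\le\lambda_1$.*

*Proof.* The ratio $w/u$ attains its maximum $t>0$ in $D$. At that point $D^2w\le tD^2u$, so $-\lambda_1w\le L^aw\le tL^au\le-\lambda_2w$. ∎

Taking for $w$ the Dirichlet eigenfunction of $L^c$ in $E_n$, we find $\lambda^*(\bar E_n)\le\lambda^{*,c}(E_n)$. Hence
$$\lambda^*\le\bar\lambda\le\lambda^{\rm lin}.\tag{3.1}$$

We also use the following known result.

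**Lemma 3.2.** *Let $D$ be a smooth bounded domain. Let $J(x)$, $x\in\bar D$, be nonempty compact convex sets of positive definite matrices, Hölder continuous in the Hausdorff metric. There are $\lambda_D>0$ and $\eta_D\in C^2(\bar D)$ with*
$$\max_{a\in J(x)}L^a\eta_D+\lambda_D\eta_D=0,\quad\eta_D>0\ \text{ in }D;\qquad\eta_D=0,\quad\nabla\eta_D\ne0\ \text{ on }\partial D.$$

The eigenpair is provided by [21, Theorem 1.1]. Its regularity follows from [23, Theorem 1.2] by treating $\lambda_D\eta_D$ as a given right-hand side, as in [3, Section 3.1]. The last assertion is Hopf's lemma.

### 3.1. Duality on compact sets

**Proposition 3.1.** *Let $C\subset E$ be compact with $\lambda^*(C)<\infty$.*

(i) *There is a probability measure $\mu$ on $\mathcal K_C$ such that $\int H\phi\,d\mu\ge-\lambda^*(C)$ for every $\phi$ that is $C^2$ near $C$.*

(ii) *There is $\mathbb P\in\Pi^0$ under which $X$ stays in $C$ and $h(\mathbb P)\le\lambda^*(C)$.*

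*Consequently, $v\le\bar\lambda$.*

*Proof.* (i) The set $\mathcal K_C$ is nonempty, and $-\lambda^*(C)=\inf_\phi\max_\mu\int H\phi\,d\mu$. The integral is continuous in each variable, convex in $\phi$ and affine in $\mu$. The probability measures on $\mathcal K_C$ form a compact convex set, so Sion's minimax theorem [24] gives (i).

(ii) Let $m$ be the first marginal of $\mu$, and let $c(x)$ be the conditional mean of $a$ given $x$. By convexity, $c(x)\in K(x)$ for $m$-a.e. $x$. Apply (i) to $s\phi$ and optimize over $s\in\mathbb R$. This gives
$$\Big|\int L^c\phi\,dm\Big|^2\le2\lambda^*(C)\int|\nabla\phi|_c^2\,dm,\qquad\phi\in C^2_c(\mathbb R^d).$$
By the Riesz theorem, there is a Borel vector field $\beta$ such that
$$\int|\beta|_c^2\,dm\le2\lambda^*(C),\qquad\int(L^c\phi+\nabla\phi'c\beta)\,dm=0\quad\text{for all }\phi\in C_c^2(\mathbb R^d).$$

The superposition principle [25, Theorem 2.5] states that a weakly continuous curve of probability measures solving a Fokker–Planck equation, with coefficients integrable along the curve, is the curve of marginals of a solution to the associated martingale problem. Apply it to the constant curve $m$ on $[0,1]$, with covariance $c$ and drift $c\beta$.

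Disintegrate the resulting law with respect to $X_0$, and use this kernel to concatenate unit segments. We obtain a solution on $[0,\infty)$ that is invariant under the unit shift and has all marginals equal to $m$. By continuity its paths stay in $C$, and $h(\mathbb P)=\frac12\int|\beta|_c^2\,dm$. ∎

### 3.2. Relation between $\lambda^*$, $\bar\lambda$ and $\lambda^{\rm lin}$

The following lemma, proved in Appendix A, produces global classical supersolutions.

**Lemma 3.3.** *Let $\phi_n\in C^2(E_n)$ satisfy $H\phi_n\le-\lambda$ on $\mathcal K_{E_n}$. If a subsequence converges locally uniformly in $E$, then $\lambda^*\ge\lambda$.*

The next two propositions show that enlarging the constraint to any neighborhood reverses the inequalities in (3.1). The first is proved in Appendix B.

**Proposition 3.2.** *If $\mathcal K$ is full and $\mathcal K\prec\widetilde{\mathcal K}$, then $\bar\lambda[\widetilde{\mathcal K}]\le\lambda^*[\mathcal K]$.*

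**Proposition 3.3.** *If $\mathcal K$ is full and $\mathcal K\prec\widetilde{\mathcal K}$, then $\lambda^{\rm lin}[\widetilde{\mathcal K}]\le\bar\lambda[\mathcal K]$.*

*Proof.* If $a\in K(x)$, then $a+\tau I\in\widetilde K(y)$ for small $\tau>0$ and $y$ near $x$. A partition of unity therefore gives a smooth positive definite selection $c_0$ of $\widetilde K$.

Take $C$ and $\mu$ as in Proposition 3.1, for the constraint $\mathcal K$. Let $\zeta$ be a mollifier such that $(x+z,a)\in\widetilde{\mathcal K}$ whenever $(x,a)\in\mathcal K_C$ and $z\in\operatorname{supp}\zeta$. Put
$$p(y):=\int\zeta(y-x)\,\mu(dx,da),\qquad A(y):=\int\zeta(y-x)\,a\,\mu(dx,da).$$
Choose $\chi\in C_c^\infty(E)$ equal to $1$ near $\operatorname{supp}p$. For $\kappa>0$, define
$$c:=\frac{A+\kappa\chi^2c_0}{p+\kappa\chi^2}\quad\text{where }\chi\ne0,\qquad c:=c_0\quad\text{elsewhere}.$$
This is a smooth positive definite selection of $\widetilde K$.

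Let $\phi\in C^2(E)$. Applying Proposition 3.1(i) to the translates $\phi(\cdot+z)$ and averaging, we get
$$\int H\phi(y,A(y))\,dy\ge-\lambda^*(C).$$
With $b:=2c_0\nabla\chi+\chi\operatorname{div}c_0$, integration by parts gives
$$\int\chi^2H\phi(y,c_0(y))\,dy=\frac12\int\big(|\chi\nabla\phi|^2_{c_0}-\chi\, b'\nabla\phi\big)\,dy\ge-\frac18\int b'c_0^{-1}b\,dy=:-M.$$
If $\lambda\ge0$ and $L^ce^\phi+\lambda e^\phi=0$ in $E$, it follows that
$$\lambda\le\lambda\int(p+\kappa\chi^2)\,dy=-\int H\phi(y,A+\kappa\chi^2c_0)\,dy\le\lambda^*(C)+\kappa M.$$
Thus $\lambda^{*,c}(E)\le\lambda^*(C)+\kappa M$. Let $\kappa\downarrow0$ and take the infimum over $C$. ∎

**Theorem 3.1.** *We have $\lambda^*=\bar\lambda$ in each of the following cases:*

(a) *$\mathcal K$ is compact;*

(b) *$\mathcal K$ is elliptic;*

(c) *for every $x\in E$ and every coordinate vector $e_i$, the set $K(x)$ contains a positive multiple of $e_ie_i'$.*

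*We have $\lambda^*=\bar\lambda=\lambda^{\rm lin}$ in each of the following cases:*

(d) *$\mathcal K$ is elliptic, $K$ is locally Hölder in the Hausdorff metric, and each $K(x)$ has nonempty interior in $\mathbb S^d$;*

(e) *$\mathcal K=\mathcal K^t$, where $(\mathcal K^t)$ is a family of full constraints, indexed by an interval, with $\mathcal K^s\prec\mathcal K^t$ for $s<t$, and $t$ lies outside a countable set depending on the family.*

*Proof.* (a) Here $\mathcal K=\mathcal K_C$ for some compact $C$.

(b) We may assume $\bar\lambda>0$. Fix $0<\lambda<\bar\lambda$. For each $n$ there is a positive $u_n\in C^2(E)$ with $L^au_n+\lambda u_n<0$ on $\mathcal K_{\bar E_{n+1}}$. By compactness, there is $r_n\in(0,1/n)$ such that the closed $2r_n$-neighborhood of $\bar E_n$ lies in $E_{n+1}$ and
$$L^au_n(x)+\lambda u_n(x)\le0\quad\text{for }x\in\bar E_n,\ |y-x|\le2r_n,\ a\in K(y).\tag{3.2}$$
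Cover $\bar E_n$ by finitely many balls $B^j$ of radius $r_n$ centered in $\bar E_n$. Take a subordinate smooth partition of unity $(\chi_j)$ and form the Minkowski sum
$$J_n(x):=\sum_j\chi_j(x)\operatorname{conv}\bigcup_{y\in\bar B^j}K(y)\ \supseteq\ K(x).$$
Lemma 3.2 gives an eigenpair $(\lambda_n,\eta_n)$ for $J_n$ in $E_n$. By (3.2) and Lemma 3.1, $\lambda_n\ge\lambda$. Hence $H\log\eta_n\le-\lambda_n\le-\lambda$ on $\mathcal K_{E_n}$.

The sequence $(\lambda_n)$ is bounded. To see this, fix $\bar B_r(x_0)\subset E_1$ and put $q:=r^2-|x-x_0|^2$. On this ball, the matrices of $\mathcal K$ satisfy $\theta_0I\le a\le\Theta_0I$ for some positive constants. So, for a constant $M$,
$$L^a(q^2)\ge-2d\Theta_0q+4\theta_0(r^2-q)\ge-Mq^2.$$
Lemma 3.1 gives $\lambda_n\le M$.

Each $\eta_n$ solves a linear equation $L^{c_n}\eta_n+\lambda_n\eta_n=0$, where $c_n$ is a measurable selection of $J_n$. On any compact subset of $E$, the ellipticity constants of $c_n$ are independent of $n$ for large $n$. By the Krylov–Safonov Hölder and Harnack estimates [14, Corollaries 9.24 and 9.25], the functions $\log(\eta_n/\eta_n(x_0))$ are locally uniformly bounded and equicontinuous. Lemma 3.3 gives $\lambda^*\ge\lambda$.

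(c) Let $0<\lambda<\bar\lambda$. Take $\phi_n$ with $H\phi_n\le-\lambda$ on $\mathcal K_{\bar E_n}$, all vanishing at one fixed point. Then $e^{\phi_n}$ is positive and concave on coordinate segments in $E_n$. Therefore $|\partial_i\phi_n(x)|\le1/\operatorname{dist}(x,\partial E_n)$, and Lemma 3.3 applies.

(d) By (b) and (3.1), it suffices to show $\lambda^{\rm lin}\le\bar\lambda$. Let $(\lambda_D,\eta)$ be the eigenpair of Lemma 3.2 for $K$ in $D=E_{n+1}$. Then $\lambda_D\le\lambda^*(\bar E_n)$. For $p>1$ and $\lambda>p\lambda_D$, put
$$\Gamma(x,a):=p\eta L^a\eta+\tfrac12p(p-1)|\nabla\eta|_a^2+\lambda\eta^2,\qquad x\in\bar D.$$
For each $x\in\bar D$, some $a\in K(x)$ has $\Gamma(x,a)>0$. Indeed, in $D$ take a maximizer of $L^a\eta$, and on $\partial D$ take any element.

We may move $a$ into the interior of $K(x)$. By continuity and convexity, we then have $a\in K(y)$ for $y$ near $x$, and $\Gamma(y,a)>0$ for such $y\in\bar D$. Since $\Gamma$ is affine in $a$, a partition of unity on $E$ gives $c\in\mathcal C$ with $\Gamma(x,c(x))>0$ on $\bar D$. Thus $L^c\eta^p+\lambda\eta^p=\eta^{p-2}\Gamma>0$ in $D$. Lemma 3.1 gives $\lambda^{*,c}(E)\le\lambda$. Letting $p\downarrow1$ and $\lambda\downarrow\lambda_D$, we obtain $\lambda^{\rm lin}\le\lambda^*(\bar E_n)$ for every $n$.

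(e) For $s<r<t$, inequality (3.1) and Propositions 3.2 and 3.3 give
$$\lambda^*[\mathcal K^t]\le\bar\lambda[\mathcal K^t]\le\lambda^{\rm lin}[\mathcal K^t]\le\bar\lambda[\mathcal K^r]\le\lambda^*[\mathcal K^s].$$
The function $s\mapsto\lambda^*[\mathcal K^s]\in[0,\infty]$ is monotone, so it has at most countably many discontinuities. At any continuity point $t$ other than the left endpoint, let $s\uparrow t$. ∎

**Remark 3.1.** Case (a) covers compact state spaces, by taking $K(x)=\varnothing$ outside them; then every model is stable. Case (c) covers $K(x)=\{a\in\mathbb S^d_+:\theta(x)\le\operatorname{Tr}a\le\Theta(x)\}$ for continuous $0<\theta\le\Theta$. If $K$ is full and continuous, case (e) applies to $K^t(x)=\{a\in\mathbb S^d_+:\operatorname{dist}(a,K(x))\le t\}$, $t\ge0$.

### 3.3. A universal strategy

Fix a countable family of functions $\chi\in C_c^\infty(\mathbb R^d)$ with the following property: whenever a compact set $C$ lies in an open set $U$, some member equals $1$ near $C$ and is supported in $U$. Let $\Phi$ consist of the products of these functions with polynomials having rational coefficients.

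A *rule of length $N\in\mathbb N$* invests one unit over $[0,N]$. We use two countable families of rules.

*Elementary rules.* These have holdings per unit of wealth
$$\vartheta_t=\sum_{i=1}^mf_i\,1_{(s_i,t_i]}(t)\,\nabla\phi_i(X_t).$$
Here $\phi_i\in\Phi$, and $0\le s_i<t_i\le N$ are rational. Each $f_i$ is a rational multiple of a finite, possibly empty, product of factors $\psi(X_r)$ with $\psi\in\Phi$ and rational $r\le s_i$. By Itô's formula, the terminal log-wealth is $\ell(X,\langle X\rangle)$, where
$$\begin{aligned}\ell(X,A)&:=I_\vartheta(X,A)-\frac12\int_0^N\vartheta_t'\,dA_t\,\vartheta_t,\\ I_\vartheta(X,A)&:=\sum_if_i\Big[\phi_i(X_{t_i})-\phi_i(X_{s_i})-\frac12\int_{s_i}^{t_i}\operatorname{Tr}\big(D^2\phi_i(X_t)\,dA_t\big)\Big].\end{aligned}\tag{3.3}$$

*Oscillation rules.* These have length $1$ and are indexed by $(\phi,n)\in\Phi\times\mathbb N$. Keep half the capital in cash. Divide the rest equally among $2n$ accounts $(i,\pm)$, $0\le i<n$. Account $(i,\pm)$ uses $\vartheta=\pm\sqrt n\,\nabla\phi(X)$ from time $i/n$. It stops at time $(i+1)/n$, or earlier if $|\phi(X_t)-\phi(X_{i/n})|$ reaches $n^{-1/4}$. Let $O_{\phi,n}$ be the event that this level is reached in at least one of the $n$ intervals.

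Enumerate all the rules. Let $Z^{i,q}$ be the wealth obtained by holding cash until time $q$ and then applying the $i$th rule on consecutive blocks, to the shifted path, reinvesting the proceeds. Define $\hat\pi$ as the corresponding combination of holdings, so that
$$V^{\hat\pi}=\sum_{q=1}^\infty\sum_{i=1}^q2^{-q-1}Z^{i,q}.\tag{3.4}$$
The weights sum to one, and only finitely many terms trade in any bounded interval. Thus $\hat\pi\in\mathcal V$. Its definition involves only $d$.

**Proposition 3.4.** *For every $\mathbb P\in\Pi^s$, we have $g(\hat\pi;\mathbb P)\ge v$.*

*Proof.* Let $\gamma>g(\hat\pi;\mathbb P)$ be real. We will construct $\mathbb P^0\in\Pi^0$ with $h(\mathbb P^0)\le\gamma$.

*Step 1: Averaging.* There are $T_k\to\infty$ and $p>0$ such that the events $G_k:=\{\log V^{\hat\pi}_{T_k}<\gamma T_k\}$ have probability at least $p$. Put $n_k:=\lfloor T_k\rfloor$ and
$$\Xi_j:=\big(X_{j+\cdot},\ \langle X\rangle_{j+\cdot}-\langle X\rangle_j\big),\qquad R_k:=\frac1{n_k}\sum_{j=0}^{n_k-1}\mathbb P[\Xi_j\in\cdot\mid G_k].$$
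These are laws on $C([0,\infty);\mathbb R^d\times\mathbb S^d)$, whose coordinates we denote by $(X,A)$. They are carried by the set $\mathcal W$ on which $X$ stays in $E$, $A_0=0$, and $A$ is locally absolutely continuous with $\dot A_t\in K(X_t)$ a.e.

Call a rule *interior* if its functions $\phi_i$, or its function $\phi$, are supported in $E$. The log-wealth of such a rule is bounded below throughout a block by a deterministic constant. For an interior elementary rule, $\ell$ is bounded on $\mathcal W$.

For an interior oscillation rule, let $M_\phi:=\sup_{\mathcal K}(|L^a\phi|+\frac12|\nabla\phi|_a^2)$. By (2.2), on $O_{\phi,n}$ one account is multiplied by at least $\exp(n^{1/4}-M_\phi)$. The terminal log-wealth of the rule is therefore at least
$$\ell:=-\log2+b_n1_{O_{\phi,n}},\qquad b_n:=n^{1/4}-\log(2n)-M_\phi.$$

Suppose the $i$th rule is interior and has length $N$. In (3.4), use $V^{\hat\pi}\ge2^{-q-1}Z^{i,q}$ for $q=i,\dots,i+N-1$, and add the logarithms. This gives
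$$N\log V^{\hat\pi}_{T_k}\ge\sum_{j=0}^{n_k-1}\ell(\Xi_j)-M\quad\text{a.s.},$$
with a constant $M$ independent of $k$. Conditioning on $G_k$ yields
$$\limsup_{k\to\infty}\int\ell\,dR_k\le N\gamma.\tag{3.5}$$
The zero rule shows that $\gamma\ge0$.

*Step 2: Tightness.* Let $\varepsilon>0$. By (2.1) and $\mathbb P[G_k]\ge p$, there is a compact $C\subset E$ such that
$$\limsup_kR_k[X\text{ leaves }C\text{ during }[0,1]]\le\varepsilon.$$
By (3.5), for $\phi\in\Phi$ supported in $E$ and large $n$,
$$\limsup_kR_k[O_{\phi,n}]\le(\gamma+\log2)/b_n.$$
The right side tends to zero as $n\to\infty$.

Take $\phi=\chi x_1,\dots,\chi x_d$, where $\chi=1$ on $C$. If a path stays in $C$ and avoids these $d$ events, each coordinate oscillates by at most $3n^{-1/4}$ on subintervals of $[0,1]$ of length $1/n$. Also, $A$ is uniformly Lipschitz while $X$ is in $C$.

The $X$-marginal of $R_k$ differs from its unit shift by at most $2/n_k$ in total variation. The same estimates therefore hold on every interval $[j,j+1]$. Hence $(R_k)$ is tight. Let $R$ be a subsequential limit. Its $X$-marginal $\mathbb P^0$ is invariant under the unit shift.

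For given $N$ and compact $C$, the following conditions on $[0,N]$ define a closed set: $X$ stays in $C$, and $A$ is absolutely continuous with $\dot A\in K(X)$ a.e. Indeed, along a uniformly convergent sequence $(X^n,A^n)$, the derivatives $\dot A^n$ are bounded and converge weakly to $\dot A$. Compactness of $\mathcal K_C$ gives $\operatorname{dist}(\dot A^n_t,K(X_t))\to0$ a.e. Mazur's lemma and convexity then give $\dot A_t\in K(X_t)$ a.e.

The portmanteau theorem now shows that $R[\mathcal W]=1$. The same weak convergence of derivatives shows that the functionals (3.3) are continuous on $\mathcal W$. Thus
$$\int\ell\,dR\le N\gamma\quad\text{for every interior elementary rule of length }N.\tag{3.6}$$

*Step 3: Identifying the limit.* Let $a$ be the conditional expectation of $\dot A$ under $dt\otimes R$, given the predictable $\sigma$-field of $X$. It is defined by localization on $\{t\le n,\ X_t\in\bar E_n\}$. By convexity, $a_t\in K(X_t)$ a.e. The integrands in (3.3) are predictable functionals of $X$, so we may replace $dA_t$ by $a_t\,dt$ in expectations.

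Fix $N$ and put $\|\vartheta\|^2:=\mathbb E^{\mathbb P^0}\int_0^N|\vartheta_t|_{a_t}^2dt$. Interior elementary rules of length $N$ are closed under sums and rational multiples. Scaling in (3.6) gives
$$|\mathbb E^RI_\vartheta|\le\sqrt{2N\gamma}\,\|\vartheta\|.$$
The functional $\vartheta\mapsto\mathbb E^RI_\vartheta$ therefore extends to a bounded linear functional on the closure of these rules. By the Riesz theorem, there is a predictable $\beta$ with $\|\beta\|^2\le2N\gamma$ and
$$\mathbb E^RI_\vartheta=\mathbb E^{\mathbb P^0}\int_0^N\vartheta_t'a_t\beta_t\,dt.$$

Apply this identity to rules with a single term. By the monotone class theorem and continuity,
$$\phi(X_t)-\int_0^t\big(L^{a_s}\phi(X_s)+\nabla\phi(X_s)'a_s\beta_s\big)\,ds$$
is a $\mathbb P^0$-martingale on $[0,N]$ for each $\phi\in\Phi$ supported in $E$. Taking $\phi=\chi x_i$ and $\phi=\chi x_ix_j$ and localizing, we see that $X$ is a semimartingale with covariance $a$ and drift $a\beta$.

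The drift is unique, so $a\beta$ and $|\beta|_a$ are consistent as $N$ varies. Hence $\mathbb P^0\in\Pi^0$ and $h(\mathbb P^0)\le\gamma$. ∎

### 3.4. Application

Choose real numbers $\lambda_k\to\lambda^*$ and functions $\phi_k\in C^2(E)$ with $H\phi_k\le-\lambda_k$ on $\mathcal K$. Set
$$\Pi^*:=\big\{\mathbb P\in\Pi:\ t^{-1}\min(\phi_k(X_t),0)\to0\text{ in probability as }t\to\infty,\text{ for every }k\big\}.$$
This class contains every model under which $(X_t)_{t\ge0}$ is tight in $E$. Let $\pi^*\in\mathcal V$ allocate initial capital $2^{-k}$, for each $k\ge1$, to $\vartheta=\nabla\phi_k(X)1_{(k,\infty)}$.

For $x_0\in E$, let $\Pi^{\rm lin}_{x_0}$ consist of the models in $\Pi$ that are locally absolutely continuous with respect to the law of the possibly exploding $L^c$-diffusion started at $x_0$, for some $c\in\mathcal C$.

**Theorem 3.2.** *Let $E$ be any domain and $\mathcal K$ any constraint.*

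(i) *The strategy $\hat\pi$, which depends only on $d$, satisfies*
$$v=\inf_{\mathbb P\in\Pi^s}g(\hat\pi;\mathbb P)=\sup_{\pi\in\mathcal V}\inf_{\mathbb P\in\Pi^s}g(\pi;\mathbb P)=\inf_{\mathbb P\in\Pi^s}\sup_{\pi\in\mathcal V}g(\pi;\mathbb P).\tag{3.7}$$
*Moreover, $\lambda^*\le v\le\bar\lambda$. In particular, $v=\lambda^*$ in cases (a)–(e) of Theorem 3.1.*

(ii) *If $v=\lambda^*$, then also*
$$\lambda^*=\inf_{\mathbb P\in\Pi^*}g(\pi^*;\mathbb P)=\sup_{\pi\in\mathcal V}\inf_{\mathbb P\in\Pi^*}g(\pi;\mathbb P)=\inf_{\mathbb P\in\Pi^*}\sup_{\pi\in\mathcal V}g(\pi;\mathbb P).\tag{3.8}$$

(iii) *Suppose $\lambda^*=\lambda^{\rm lin}$, as in cases (d) and (e), and let $x_0\in E$. Then (3.7) and (3.8) remain true if $\Pi^s$ and $\Pi^*$ are intersected with any class containing $\Pi^{\rm lin}_{x_0}$.*

(iv) *If $\mathcal K$ is full, then $\lambda^*[\mathcal K]=\sup\{v[\widetilde{\mathcal K}]:\mathcal K\prec\widetilde{\mathcal K}\}$.*

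*Proof.* (i) Proposition 3.4, the inclusion $\Pi^0\subset\Pi^s$ and Lemma 2.1 give
$$v\le\inf_{\Pi^s}g(\hat\pi;\cdot)\le\sup_{\mathcal V}\inf_{\Pi^s}g\le\inf_{\Pi^s}\sup_{\mathcal V}g\le\inf_{\Pi^0}h=v.$$
Proposition 3.1 gives $v\le\bar\lambda$. By (2.2), for $t\ge k$,
$$\log V_t^{\pi^*}\ge-k\log2+\lambda_k(t-k)+\phi_k(X_t)-\phi_k(X_k).$$
Hence $g(\pi^*;\mathbb P)\ge\lambda^*$ for all $\mathbb P\in\Pi^*$. Since $\Pi^0\subset\Pi^*$, Lemma 2.1 gives $v\ge\lambda^*$.

(ii) Repeat the first chain of inequalities with $\pi^*$ and $\Pi^*$ in place of $\hat\pi$ and $\Pi^s$.

(iii) The lower bounds persist in any smaller class. For the upper bound, let $c\in\mathcal C$ and $x_0\in E_n$, and let $\eta$ be the principal Dirichlet eigenfunction of $L^c$ in $E_n$. Let $\mathbb P^{c,n}$ be the law of the diffusion with generator $L^c+c\nabla\log\eta\cdot\nabla$ started at $x_0$.

The proof of [18, Theorem 2.1] shows that this diffusion stays in $E_n$ and that $\mathbb P^{c,n}\in\Pi^{\rm lin}_{x_0}$. It also shows that any positive wealth process divided by $e^{\lambda^{*,c}(E_n)t}\eta(X_t)$ is a $\mathbb P^{c,n}$-supermartingale. Thus $\mathbb P^{c,n}\in\Pi^s\cap\Pi^*$. Since $\eta$ is bounded, Markov's inequality gives $g(\pi;\mathbb P^{c,n})\le\lambda^{*,c}(E_n)$ for every $\pi$. Take the infimum over $n$ and $c$.

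(iv) By (i) and Proposition 3.2, $v[\widetilde{\mathcal K}]\le\lambda^*[\mathcal K]$ whenever $\mathcal K\prec\widetilde{\mathcal K}$. Conversely, let $H\phi\le-\lambda$ on $\mathcal K$ and let $\varepsilon>0$. Choose a continuous function $f$ with $\operatorname{Tr}a<f(x)$ on $\mathcal K$. Then
$$\widetilde{\mathcal K}:=\{(x,a)\in E\times\mathbb S^d_+:\ H\phi(x,a)\le-\lambda+\varepsilon,\ \operatorname{Tr}a\le f(x)\}$$
is a constraint with $\mathcal K\prec\widetilde{\mathcal K}$. By (i), $v[\widetilde{\mathcal K}]\ge\lambda-\varepsilon$. ∎

**Remark 3.2.** The constraint of [3] falls under case (d). Taking $\phi_k=\log\eta^*$ for all $k$, with $\eta^*$ as in [3], gives the growth condition defining the class $\Pi^*$ used there. Our upper bounds require wealth to be positive only under the model being considered, so they also apply to the strategies of [3]. The eigenvalue and min–max identities of [3, Theorems 3.2 and 3.3] thus follow, with no assumption on the domain.

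We close with two examples in which $K(x)$ is a single smooth degenerate matrix. They show that neither $\lambda^*$ nor $\bar\lambda$ gives the value in general.

**Example 3.1** ($\lambda^*<v$). Let $d=2$, $K\equiv\{e_1e_1'\}$ and
$$E=\big((-1,2)\times(0,1)\big)\cup(-1,1)^2\cup\big((-2,1)\times(-1,0)\big).$$
With $\pi$ now denoting the usual constant, we claim that
$$\lambda^*=\pi^2/32<\pi^2/18=v.$$

Suppose $H\phi\le-k^2/2$ on $\mathcal K$, with $k>0$. Then $\alpha:=\arctan(\partial_1\phi/k)$ satisfies $\partial_1\alpha\le-k$. Hence $\alpha(0,x_2)\ge2k-\pi/2$ for $x_2>0$, and $\alpha(0,x_2)\le\pi/2-2k$ for $x_2<0$. Continuity at the origin forces $k\le\pi/4$. The function $\log\cos(\pi x_1/4)$ attains this bound, so $\lambda^*=\pi^2/32$.

The same differential inequality, on compact horizontal segments of length close to $3$, gives $\bar\lambda\le\pi^2/18$.

Under any $\mathbb P\in\Pi^0$, the second coordinate is constant. The first then stays in an interval of length $3$ whose center $x_c\in\{\pm\frac12\}$ is known at time zero. For $0<k<\pi/3$, use (2.2) with a smooth extension of $\log\cos(k(x_1-x_c))$ from the closure of that interval. This earns a rate of at least $k^2/2$. By Lemma 2.1, $v\ge\pi^2/18$.

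**Example 3.2** ($v<\bar\lambda$). Identify $\mathbb R^4$ with $\mathbb C^2$. Write nonzero coordinates as $z_j=\exp((1-i)r_j+i\tau_j)$, with $r_j\in\mathbb R$ and $\tau_j\in\mathbb R/2\pi\mathbb Z$. Let
$$E:=\{z:\ z_1z_2\ne0,\ (\tau_1,\tau_2)\ne(0,0)\}.$$
Let $K(z)$ consist of the covariance matrix of $dz_j=\sqrt{\omega_j}(1-i)z_j\,dW_j$, where $(\omega_1,\omega_2)=(1,\sqrt2)$ and $W_1,W_2$ are independent real Brownian motions.

By Itô's formula, every model in $\Pi^0$ satisfies
$$dr_j=\sqrt{\omega_j}\,(dW_j+b_j\,dt),\qquad d\tau_j=\omega_j\,dt,\qquad|\beta|_a^2=b_1^2+b_2^2$$
for some process $b$. The orbit of $\tau$ is dense in the torus, so no such model stays in a compact subset of $E$. By Proposition 3.1, $\bar\lambda=\infty$.

Now take $b_j=-\varepsilon r_j/\sqrt{\omega_j}$. Start $r$ in its stationary Gaussian law, and start $\tau$ independently and uniformly. Almost surely $\tau$ never hits the origin, and we obtain a model in $\Pi^0$ with $h=\varepsilon/2$. Hence $v=0$.

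## Appendix A: Proof of Lemma 3.3

Let $\phi_\infty$ be the limit of the subsequence, and fix $\varepsilon\in(0,1)$. Take a locally finite cover of $E$ by balls $U_j$ with $\bar U_j\subset E$, and a partition of unity $\chi_j\in C_c^\infty(U_j)$. Put $\psi_j:=-\tau_j\chi_j$, with $\tau_j>0$ so small that $H\psi_j\le1$ on $\mathcal K$. The function $\psi:=\min_j\psi_j$ is continuous and strictly negative in $E$.

Choose $n_j$ and $\sigma_j>0$ such that $\bar U_j\subset E_{n_j}$ and
$$|\phi_{n_j}-\phi_\infty|+\sigma_j\le\varepsilon|\psi|/3\quad\text{on }\bar U_j.\tag{A.1}$$
Set $u_j:=(1-\varepsilon)\phi_{n_j}+\varepsilon\psi_j$. By convexity,
$$Hu_j\le-\lambda_\varepsilon\quad\text{on }\mathcal K_{U_j},\qquad\lambda_\varepsilon:=(1-\varepsilon)\lambda-\varepsilon.$$
Let $\xi_j$ be independent random variables with smooth densities supported in $[0,\sigma_j]$. Define the regularized minimum
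$$\eta(x):=\mathbb E\Big[\min_{j:\,x\in U_j}e^{u_j(x)+\xi_j}\Big]>0.$$

By (A.1), an index with $\psi_j(y)=\psi(y)$ satisfies
$$u_j(y)+\xi_j\le(1-\varepsilon)\phi_\infty(y)-\tfrac23\varepsilon|\psi(y)|.$$
An index with $y\in U_j$ and $\psi_j(y)=0$ satisfies
$$u_j(y)+\xi_j\ge(1-\varepsilon)\phi_\infty(y)-\tfrac13\varepsilon|\psi(y)|.$$
So indices of the second kind never attain the minimum. Near a given $x$, the minimum may therefore be taken over the fixed finite set $J:=\{j:x\in\operatorname{supp}\psi_j\}$.

Thus, near $x$, we have $\eta=G((e^{u_j})_{j\in J})$, where $G(w):=\mathbb E\min_{j\in J}e^{\xi_j}w_j$. The function $G$ is concave, nondecreasing and homogeneous of degree one. It is smooth on $(0,\infty)^J$, because in logarithmic coordinates it is a convolution with a smooth density. For $a\in K(x)$, concavity and Euler's identity give
$$L^a\eta\le\sum_{j\in J}\partial_jG\;L^ae^{u_j}\le-\lambda_\varepsilon\sum_{j\in J}\partial_jG\;e^{u_j}=-\lambda_\varepsilon\eta.$$
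Hence $\lambda^*\ge\lambda_\varepsilon$. Let $\varepsilon\downarrow0$. ∎

## Appendix B: Proof of Proposition 3.2

We may assume $\bar\lambda[\widetilde{\mathcal K}]>0$. Fix $0<\lambda<\bar\lambda[\widetilde{\mathcal K}]$ and $\varepsilon\in(0,1)$.

There is a continuous $\delta:E\to(0,1]$ such that $\bar B_{\delta(x)}(x)\subset E$ and, with $K^\sharp(x):=\bigcup_{|y-x|\le\delta(x)}K(y)$,
$$(x+z,a+b)\in\widetilde{\mathcal K}\quad\text{for }a\in K^\sharp(x),\ |z|\le\delta(x),\ 0\le b\le\delta(x)I.\tag{B.1}$$
Indeed, by compactness a small constant works near each point, and these constants can be combined by a partition of unity.

Choose $\rho\in C^\infty(E)$ with $0<\rho\le\delta$ and
$$2\rho|L^a\rho|+\frac2\varepsilon|\nabla\rho|_a^2\le\delta\quad\text{at each }x,\text{ for all }a\in K^\sharp(x).\tag{B.2}$$
One can take $\rho=\sum_j\tau_j\chi_j$, where $(\chi_j)$ is a locally finite, compactly supported partition of unity and the $\tau_j>0$ are small enough.

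For compact $C\subset E$, the set $C^\rho:=\bigcup_{x\in C}\bar B_{\rho(x)}(x)$ is a compact subset of $E$. Choose $\phi_n\in C^2(E)$ with $H\phi_n\le-\lambda$ on the part of $\widetilde{\mathcal K}$ over $(\bar E_{n+1})^\rho$. Define
$$\psi(x,z):=-2\log\Big(1-\frac{|z|}{\rho(x)}\Big),\qquad u_{n,z}(x):=\phi_n(x+z)+\psi(x,z),$$
$$u_n(x):=\min_{|z|<\rho(x)}u_{n,z}(x).$$
The minimum is attained because $\psi\to\infty$ as $|z|\uparrow\rho(x)$.

*Step 1: The differential inequality.* Let $x\in\bar E_{n+1}$, let $z$ be a minimizer at $x$, and let $a\in K^\sharp(x)$. We claim that
$$H\big((1-\varepsilon)u_{n,z}\big)(x,a)\le-(1-\varepsilon)\lambda.\tag{B.3}$$
If $z=0$, then $u_{n,z}=\phi_n$, and the claim follows from convexity and $H0=0$.

Otherwise put $e:=z/|z|$ and $q:=\rho(x)-|z|$. The first- and second-order conditions for the minimum in the direction $e$ give
$$\partial_e\phi_n(x+z)=-2/q,\qquad\partial_{ee}\phi_n(x+z)\ge-2/q^2.$$
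Hence $H\phi_n(x+z,ee')\ge q^{-2}$. By (B.1), the matrix $a+\delta(x)ee'$ belongs to $\widetilde K(x+z)$. Since $H$ is linear in the matrix,
$$H\phi_n(x+z,a)\le-\lambda-\delta(x)q^{-2}.\tag{B.4}$$

Differentiating $\psi$ in $x$, with $z$ fixed, gives
$$\nabla\psi=2(\rho^{-1}-q^{-1})\nabla\rho,\qquad L^a\psi=2(\rho^{-1}-q^{-1})L^a\rho+(q^{-2}-\rho^{-2})|\nabla\rho|_a^2.$$
Since $0<q\le\rho$, it follows from (B.2) that
$$L^a\psi+\frac{1-\varepsilon}{2\varepsilon}|\nabla\psi|_a^2\le q^{-2}\Big(2\rho|L^a\rho|+\frac2\varepsilon|\nabla\rho|_a^2\Big)\le\delta q^{-2}.\tag{B.5}$$
Finally, convexity gives
$$H\big((1-\varepsilon)u_{n,z}\big)(x,a)\le(1-\varepsilon)\Big[H\phi_n(x+z,a)+L^a\psi+\frac{1-\varepsilon}{2\varepsilon}|\nabla\psi|_a^2\Big].$$
Together with (B.4) and (B.5), this proves (B.3).

*Step 2: Equicontinuity.* Fix a compact $C\subset E$. Choose $m$ with $C^\rho\subset E_m$. Then choose $r>0$ with $2r\le\min_C\rho$ and $3r<\operatorname{dist}(\bar E_m,\partial E_{m+1})$. In this step $n\ge m$, and constants do not depend on $n$.

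Since $\mathcal K$ is full, (B.1) provides matrices $a(y)\in\widetilde K(y)$, $y\in\bar E_{m+1}$, that are uniformly bounded and uniformly positive definite. They satisfy $L^{a(y)}e^{\phi_n}(y)\le0$. For $x\in\bar E_m$, consider Hopf's barrier
$$w(y):=e^{-\alpha|y-x|^2}-e^{-9\alpha r^2}.$$
If $\alpha$ is large, then $L^{a(y)}w(y)>0$ for $r\le|y-x|\le3r$. The function $e^{\phi_n}-w\min_{\bar B_r(x)}e^{\phi_n}$ is nonnegative on the boundary of this annulus and cannot have an interior minimum. Thus, for a constant $M_0$,
$$\min_{\bar B_{2r}(x)}\phi_n\ge\min_{\bar B_r(x)}\phi_n-M_0.$$
Any two points of the connected compact set $\bar E_m$ are joined by a chain in it with a bounded number of steps, each of length at most $r$. Iterating, we obtain a constant $M$ such that
$$\min_{\bar B_r(x)}\phi_n\le\phi_n(y)+M\qquad\text{for all }x,y\in\bar E_m.$$

Put $k_n:=\min_{C^\rho}\phi_n$. For $x\in C$ we have $\psi\ge0$, and $\psi(x,z)\le2\log2$ when $|z|\le r$. Therefore
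$$k_n\le u_n\le k_n+M+2\log2\quad\text{on }C.$$
It follows that every minimizer $z$ at $x\in C$ has $\psi(x,z)\le M+2\log2$. So $\rho(x)-|z|$ is bounded below by a positive constant. For $y$ within a fixed small distance of $x$, we then have
$$u_n(y)\le\phi_n(x+z)+\psi(y,x+z-y)\le u_n(x)+M_1|y-x|.$$
Since $C$ is arbitrary, for any fixed $x_0\in E$ a subsequence of $u_n-u_n(x_0)$ converges locally uniformly in $E$.

*Step 3: Smoothing.* Fix $n$. Since $\phi_n$ is locally bounded, minimizers stay away from $|z|=\rho(x)$, locally uniformly in $x$. So $u_n$ is touched from above at each point by a function $u_{n,z}$ with locally uniform $C^2$ bounds. Thus $u_n$ is locally semiconcave.

By Alexandrov's theorem, at a.e. $y$ we have $\nabla u_n=\nabla u_{n,z}$ and $D^2u_n\le D^2u_{n,z}$, where $z$ is a minimizer at $y$. By (B.3),
$$H\big((1-\varepsilon)u_n\big)(y,a)\le-(1-\varepsilon)\lambda\quad\text{for a.e. }y\in E_{n+1}\text{ and all }a\in K^\sharp(y).$$

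Let $w_n:=(1-\varepsilon)u_n*\zeta_n$, where the mollifier $\zeta_n$ has radius smaller than both $\min_{\bar E_{n+1}}\delta$ and $\operatorname{dist}(\bar E_n,\partial E_{n+1})$. Take it also so small that $|w_n-(1-\varepsilon)u_n|\le1/n$ on $E_n$. If $x\in E_n$ and $x-y\in\operatorname{supp}\zeta_n$, then $K(x)\subset K^\sharp(y)$.

The singular part of the distributional Hessian of $u_n$ is nonpositive. Using Jensen's inequality for the gradient term, we get, for $(x,a)\in\mathcal K_{E_n}$,
$$Hw_n(x,a)\le\int\zeta_n(x-y)\,H\big((1-\varepsilon)u_n\big)(y,a)\,dy\le-(1-\varepsilon)\lambda.$$
By Step 2, Lemma 3.3 applies to the functions $w_n-(1-\varepsilon)u_n(x_0)$. It gives $\lambda^*[\mathcal K]\ge(1-\varepsilon)\lambda$. Let $\varepsilon\downarrow0$ and $\lambda\uparrow\bar\lambda[\widetilde{\mathcal K}]$. ∎

## References

[1] Algoet, P. (1992). Universal schemes for prediction, gambling and portfolio selection. *Ann. Probab.* **20** 901–941.

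[2] Armstrong, S. N. (2009). The Dirichlet problem for the Bellman equation at resonance. *J. Differential Equations* **247** 931–955.

[3] Bayraktar, E. and Huang, Y.-J. (2013). Robust maximization of asymptotic growth under covariance uncertainty. *Ann. Appl. Probab.* **23** 1817–1840.

[4] Berestycki, H., Capuzzo Dolcetta, I., Porretta, A. and Rossi, L. (2015). Maximum Principle and generalized principal eigenvalue for degenerate elliptic operators. *J. Math. Pures Appl.* **103** 1276–1293.

[5] Binkert, B., Itkin, D., Mangers Bastian, P. and Teichmann, J. Stochastic factors can matter: improving robust growth under ergodicity. arXiv:2512.24906.

[6] Birindelli, I., Galise, G. and Ishii, H. A family of degenerate elliptic operators: maximum principle and its consequences. arXiv:1612.01700.

[7] Biswas, A. and Roychowdhury, P. Generalized principal eigenvalues of convex nonlinear elliptic operators in $\mathbb R^N$. arXiv:2004.06269.

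[8] Clarke, F. H., Ledyaev, Yu. S. and Stern, R. J. (1998). Asymptotic stability and smooth Lyapunov functions. *J. Differential Equations* **149** 69–114.

[9] Cover, T. M. (1991). Universal portfolios. *Math. Finance* **1** 1–29.

[10] Cuchiero, C., Schachermayer, W. and Wong, T.-K. L. (2019). Cover's universal portfolio, stochastic portfolio theory, and the numéraire portfolio. *Math. Finance* **29** 773–803.

[11] Dawson, D. A. and Gärtner, J. (1987). Large deviations from the McKean–Vlasov limit for weakly interacting diffusions. *Stochastics* **20** 247–308.

[12] Demailly, J.-P. (2012). *Complex Analytic and Differential Geometry*, Chapter I, Section 5. Online book.

[13] Donsker, M. D. and Varadhan, S. R. S. (1975). On a variational formula for the principal eigenvalue for operators with maximum principle. *Proc. Natl. Acad. Sci. USA* **72** 780–783.

[14] Gilbarg, D. and Trudinger, N. S. (2001). *Elliptic Partial Differential Equations of Second Order*. Springer, Berlin.

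[15] Itkin, D., Koch, B., Larsson, M. and Teichmann, J. Ergodic robust maximization of asymptotic growth with stochastic factor processes. arXiv:2211.15628.

[16] Itkin, D. and Larsson, M. Robust asymptotic growth in stochastic portfolio theory under long-only constraints. arXiv:2009.08533.

[17] Karandikar, R. L. (1995). On pathwise stochastic integration. *Stochastic Process. Appl.* **57** 11–18.

[18] Kardaras, C. and Robertson, S. (2012). Robust maximization of asymptotic growth. *Ann. Appl. Probab.* **22** 1576–1610.

[19] Kardaras, C. and Robertson, S. (2021). Ergodic robust maximization of asymptotic growth. *Ann. Appl. Probab.* **31** 1787–1819.

[20] Pinsky, R. G. (1995). *Positive Harmonic Functions and Diffusion*. Cambridge Univ. Press, Cambridge.

[21] Quaas, A. and Sirakov, B. (2008). Principal eigenvalues and the Dirichlet problem for fully nonlinear elliptic operators. *Adv. Math.* **218** 105–135.

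[22] Richberg, R. (1968). Stetige streng pseudokonvexe Funktionen. *Math. Ann.* **175** 257–286.

[23] Safonov, M. V. (1988). Classical solution of second-order nonlinear elliptic equations. *Izv. Akad. Nauk SSSR Ser. Mat.* **52** 1272–1287.

[24] Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* **8** 171–176.

[25] Trevisan, D. (2016). Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. *Electron. J. Probab.* **21**, paper no. 22.
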